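\documentclass[aps,pre]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Extremal optimization for the network source location problem: an entropic threshold inside the replica symmetric phase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study when extremal optimization (EO) finds a ground state of the source location problem in the singlet regime. This is the minimum vertex cover problem on a random $C$-regular graph, $C\ge3$, in which a fraction $0<\phi_s<1$ of the $N$ nodes is quenched to the covered state. The algorithm starts at random, breaks ties at random, and flips the node of rank $r$ with probability proportional to $r^{-\tau}$. For $1<\tau<2$, the range used in practice, we prove that its energy exceeds the optimum by at least $cN^{2-\tau}$ for $\exp(cN^{2-\tau})$ steps. For $\tau\ge2$ and $\phi_s$ in the replica symmetric phase, the outcome is governed by one number $\Gamma$, computed from the entropic cavity messages. If $\Gamma<1$, the mean running time is polynomial, with an exponent that is bounded in probability. If $\Gamma>1$, EO needs at least stretched exponential time. Both cases occur for every $C$. For $C=3$, where the replica symmetric phase is $\phi_s>1/4$, EO is slow for every $\tau>1$ when $1/4<\phi_s\le0.44$, and polynomial when $\tau\ge2$ and $\phi_s\ge0.48$.
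\end{abstract}

\maketitle

\section{Introduction}

Cavity predictions for the ground states of disordered systems are usually tested against a search heuristic. One of the most trusted is extremal optimization (EO)~\cite{BP}, which ranks the variables by fitness and flips the one of rank $r$ with probability proportional to $r^{-\tau}$. Huang, Raymond and Wong~\cite{HRW} applied both tools to the network source location problem~\cite{YW}. They derived cavity equations for the ground state entropy and compared the results with EO at $\tau=1.8$, for which they quote a running time of order $N^3$. Their study leaves open how the entropy is related to algorithmic hardness.

In this work we prove that their entropic messages decide whether EO succeeds. Throughout the replica symmetric (RS) phase, apart from the borderline $\Gamma=1$, EO is polynomial exactly when $\tau\ge2$ and an explicit function $\Gamma$ of the mean message is below one. The condition on $\Gamma$ fails well before replica symmetry breaks.

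The mechanism has two parts. First, EO has a noise floor that no choice of $\tau$ removes. Two nearby perturbations are occasionally made before either has been repaired, and this creates excitations at a rate of order $1/N$ per node and sweep. Second, an excitation of energy one can spread over a tree of frozen nodes, where its entropy keeps it alive. The number $\Gamma$ is the growth rate of the mean number of such states with their size. When $\Gamma>1$, excitations are created faster than the last of them disappears.

The rest of this paper is organized as follows. Section~\ref{sec:model} defines the model and the algorithm and reviews earlier work. Section~\ref{sec:cavity} constructs $\Gamma$ and states the theorem. Section~\ref{sec:dyn} reduces EO to a monotone local process with rare noise. The lower bounds are proved in Sec.~\ref{sec:slow} and the upper bound in Sec.~\ref{sec:fast}. Section~\ref{sec:end} concludes, and the Appendix contains the estimates on $\Gamma$.

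\section{The source location problem and extremal optimization}
\label{sec:model}

The network is a uniformly random $C$-regular graph on $N$ nodes, with $C\ge3$. Each node is independently a surplus node with probability $\phi_s\in(0,1)$, and is deficient otherwise. Let $G$ be the graph induced on the $n$ deficient nodes. A configuration is a set $I$ of deficient nodes, the \emph{consumers}. The other deficient nodes are installed as \emph{sources}. In the singlet regime the optimal sets $I$ are the maximum independent sets of $G$~\cite{HRW,YW}, which we call ground states.

We use the algorithm of Appendix D of Ref.~\cite{HRW}. Its energy is
\begin{equation}
\mathcal H(I)=n-|I|+2\,\#\{\text{links with both ends in }I\},
\end{equation}
whose minimum $\mathcal H_0$ is attained exactly at the ground states. If node $i$ has $n_i$ consumer neighbors, its fitness is $\frac12-n_i$ when $i\in I$ and $n_i-\frac12$ otherwise.

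In one \emph{step}, the deficient nodes are sorted by increasing fitness, with ties broken afresh and uniformly at random. A rank $r\le n$ is drawn with probability proportional to $r^{-\tau}$, and the node of that rank is flipped. The exponent $\tau>1$ is fixed. The initial configuration is uniformly random unless stated otherwise.

Below, $c$ and $K$ are positive constants that may change from line to line. They may depend on $C$, $\phi_s$, $\tau$ and a cutoff $L$, but not on $N$.

\subsection{Known results and related models}

Yeung and Wong~\cite{YW} located the instability of the RS solution, at $\phi_s=1/4$ for $C=3$. It is the analogue of the leaf removal threshold $e$ of Erd\H os--R\'enyi graphs, below which vertex cover is easy~\cite{KS,BG}. The entropic cavity equations are due to Zhou and Zhou~\cite{ZZ} for vertex cover, and to Ref.~\cite{HRW} in the presence of surplus nodes.

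The theory of EO has rested on simulations and on solvable caricatures, notably the jamming model of Boettcher and Grigni~\cite{BGr}, for which the best $\tau$ tends to $1$ as $N$ grows. We know of no earlier rigorous bound on the running time of EO for a random optimization ensemble. For the Metropolis process, lower bounds are known from unfavorable initial states on random graphs~\cite{Jerrum,CE} and on specially constructed graphs, including trees~\cite{CMRW}. In contrast with that process, EO is not reversible, and its ranking couples all the nodes.

Slow relaxation caused by rare regions is familiar from diluted magnets~\cite{DRS}. We also use the standard monotone coupling for hard cores on bipartite graphs, canonical paths~\cite{DS}, and the idea of treating the most expensive subtree first~\cite{SU}.

\section{The entropic cavity method and the threshold}
\label{sec:cavity}

\subsection{Recursion relation}

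Consider a finite rooted tree, and let $T_v$ be the subtree below $v$. Write $\alpha$ for the independence number, and call a maximum independent set a \emph{maximum set}. A deficient node is \emph{forced} if none of its children is forced. Surplus nodes are unforced. Then $\alpha(T_v)$ is the sum of the values for the children, plus one if $v$ is forced. A forced node lies in every maximum set of $T_v$, and a node with two forced children lies in none.

A deficient node $v$ with exactly one forced child $u$ is \emph{bistable}. We call $u$ its \emph{partner}, the other children of $v$ its \emph{side children}, and the children of $u$ its \emph{successors}. A maximum set of $T_v$ contains exactly one of $v$ and $u$, and restricts to maximum sets below the side children and successors.

For unforced $v$, let $\psi_v$ be the fraction of maximum sets of $T_v$ that omit $v$. Then $\psi_v=1$ unless $v$ is bistable, in which case
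\begin{equation}\label{psi}
\psi_v=\frac{\prod_{k}\psi_k}{\prod_{k}\psi_k+\prod_{l}\psi_l},
\end{equation}
where $k$ runs over the successors and $l$ over the side children. This is the entropic message of Ref.~\cite{HRW}, with cavity entropy $\Delta S_u=\sum_k\ln\psi_k$.

The \emph{soft part} of a bistable node consists of the node, its partner, and the soft parts of its side children and successors. For any other unforced node it is empty. The soft part determines $\psi_v$. A maximum set of $T_v$ avoids the other neighbors of the soft part, and its restriction to the soft part can be any maximum set of that tree.

A \emph{slide} moves one consumer to an adjacent node while keeping the set independent. We will use the following fact.

(S) \emph{In a forest, slides lead from any independent set either to a non-maximal set or to one fixed maximum set.}

Indeed, take a leaf. If neither it nor its neighbor is a consumer, the set is not maximal. Otherwise slide that consumer onto the leaf if necessary, delete both nodes, and repeat. In particular, the maximum sets are connected by slides.

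\subsection{The threshold}

Put $b=C-1$ and $p=1-\phi_s$, and consider the $b$-ary tree with independent surplus nodes. Define $x\in(0,1)$, $\theta$ and $\pi$ by
\begin{equation}
x=p(1-x)^b,\qquad \theta=\frac{bx}{1-x},\qquad \pi=\frac{\theta^2}{b}.
\end{equation}
The RS phase is $\theta<1$, that is,
\[
\phi_s>\phi_c=1-C^{C-2}/(C-1)^{C-1}.
\]

The status of a node, forced or unforced, is \emph{certified} by a finite subtree if it is the same for all statuses assigned just outside that subtree. In the RS phase every status is almost surely certified at a finite depth. Otherwise $f(y)=p(1-y)^b$ would have a two-cycle around $x$. Then $(f\circ f)'$ would equal $1$ somewhere on each side of $x$, and $\theta^2<1$ at $x$. This is impossible, since $f\circ f$ has negative Schwarzian derivative and so its derivative has no positive local minimum.

The root is thus forced with probability $x$. Given that it is unforced, it is bistable with probability $\pi$. The soft part is a branching process with offspring law $\mathrm{Bin}(2b-1,\pi)$. We set
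\begin{equation}\label{Gamma}
\bar\psi=\E\bigl[\psi\,\mathbf 1\{\text{soft part finite}\}\mid\text{root unforced}\bigr],
\qquad
\Gamma=\frac{b^b}{(b-1)^{b-1}}\;\pi\,\bar\psi^{\,b-1}.
\end{equation}

\begin{theorem}\label{main}
Fix $C\ge3$, $0<\phi_s<1$ and $\tau>1$, and let $N\to\infty$.

(a) Let $\tau<2$. There is $c>0$ such that, with high probability over the network, the following has probability at least $1-\exp(-cN^{2-\tau})$: during the first $\exp(cN^{2-\tau})$ steps, $\mathcal H\ge\mathcal H_0+cN^{2-\tau}$.

(b) Let $\tau\ge2$, $\phi_s>\phi_c$ and $\Gamma>1$. There is $\gamma>0$ such that, with high probability over the network, the following has probability at least $1-\exp(-N^{\gamma})$: during the first $\exp(N^\gamma)$ steps, $\mathcal H\ge\mathcal H_0+N^\gamma$.

(c) Let $\tau\ge2$, $\phi_s>\phi_c$ and $\Gamma<1$. For every $\varepsilon>0$ there is $K_\varepsilon$ such that, with probability at least $1-\varepsilon$ over the network, EO reaches a ground state from every initial configuration in at most $N^{K_\varepsilon}$ steps on average.
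\end{theorem}

The failure probabilities in (a) and (b) are so small that polynomially many restarts do not help. The next statement, proved in the Appendix, shows where each case applies.

\begin{proposition}\label{values}
If $1/(2b-1)\le\pi<1/b$, then $\Gamma>1$. If $\pi<1/(2b-1)$, then
\[
(1-\pi)(1+\pi/2)\le\bar\psi\le1-\pi/2 .
\]
\end{proposition}

Thus, for every $C$, case (b) covers an interval of $\phi_s$ starting at $\phi_c$, and case (c) covers an interval ending at $1$. For $C=3$ we have $\Gamma=4\pi\bar\psi$, where $\pi=2r^2$ and $p=r(1+r)$. This gives
\begin{equation}
\Gamma>1\ \text{ for }\ 1/4<\phi_s\le0.44,\qquad \Gamma<1\ \text{ for }\ \phi_s\ge0.48 .
\end{equation}
As $C\to\infty$ the two bounds agree, and $\Gamma=1$ becomes $\theta^2e^{1-\theta^2/2}=1$. The mean degree of $G$ at the threshold then tends to $\theta e^\theta\approx1.346$, whereas replica symmetry persists up to $e$.

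\section{Extremal optimization as a local process}
\label{sec:dyn}

\subsection{Rounds and clocks}

A node is \emph{unstable} if its fitness is negative, and \emph{marginal} if its fitness is $\frac12$. The unstable nodes are the consumers with a consumer neighbor, and the \emph{free} sources, which have no consumer neighbor. Let $m$ be their number, so that $m=0$ exactly when $I$ is a maximal independent set.

A \emph{kick} is a flip of a node that is not unstable. A \emph{round} ends whenever a step results in $m=0$. The stretch from the start until $m$ first vanishes is the \emph{quench}, and is not counted as a round.

\begin{lemma}\label{rounds}
From a configuration with $m$ unstable nodes, the number $T$ of steps until no node is unstable satisfies $\E e^{cT}\le Ke^{Km}$. Every flip in a round lies within distance $2$ of a kick of that round.
\end{lemma}

\begin{proof}
Let $\Psi$ be the number of free sources plus $C+1$ times the number of links inside $I$. Then $\Psi\le Km$, and $\Psi=0$ only if $m=0$. Flipping an unstable node lowers $\Psi$ by at least one, and a kick raises it by at most $K$. When $m\ge1$, a step is a kick with probability at most $\min(Km^{1-\tau},1-c)$. So $e^\Psi$ contracts in mean above a constant level, and from below that level $\Psi$ goes straight to zero with probability at least $c$. This gives the first claim.

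Within a round, only kicks create adjacent consumers. Hence consumers are removed only within distance $1$ of a kick, and sources become free only within distance $2$.
\end{proof}

Let $m'$ be the number of marginal nodes. Every node is within distance one of a consumer or a free source, and these are marginal or unstable. Hence $m+m'\ge n/(C+1)$. We assume from now on that $n\ge pN/2$, which holds with high probability.

We embed the rounds in continuous time, starting at the end of the quench. Every node carries a consumer clock and a source clock, which are independent Poisson processes of rate one. Each ring carries a uniformly random ordering of the node and its neighbors.

A step first draws a rank, and thereby a fitness class. If this is the marginal class and $m'\ge n/(2C+2)$, we wait until some marginal node has a ring of the clock matching its state, and flip that node. In all other cases we flip a uniform member of the class at once, and such a kick is called \emph{unclocked}. This construction has the law of EO.

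For a set $\Lambda$, let $\Lambda^+$ be its neighborhood of radius $7$. A round is \emph{noisy at} $\Lambda$ if it contains two rings in $\Lambda^+$, used or not, or an unclocked kick in $\Lambda^+$. The following bounds hold conditionally on the past.

(R1) The number of steps of a round, its number of rings, and $N$ times its duration have uniform exponential tails. This follows from Lemma~\ref{rounds}, since each step waits for at most a geometric number of rings with bounded mean. A round contains a ring with probability at least $c$. Hence the $t\ge1$ units of time after the end of a round contain at least $cNt$ rounds and at most $KNt$ steps, except with probability $e^{-cNt}$. The mean number of steps is at most $KNt$.

(R2) In one step, a given node receives an unclocked kick with probability at most $KN^{-\tau}$, because its rank must exceed $n/(2C+2)$.

(R3) For $\tau\ge2$, a round is noisy at $\Lambda$ with probability at most $K|\Lambda|^2/N^2$. Indeed, each ring falls in $\Lambda^+$ with probability $|\Lambda^+|/n$. After one such ring, the mean number of further rings in the round is at most $K(1+m)$, and $m$ is at most $K$ times the number of steps already made. Now apply (R1) and (R2).

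\subsection{The plateau process}

A source is \emph{private} to $a$ if $a$ is its only consumer neighbor. To \emph{expand} $a$ is to replace it by all its private neighbors. In the absence of triangles, this turns a maximal independent set into another one, provided $a$ has a private neighbor. The \emph{plateau process} reacts to rings by two rules.
\begin{itemize}
\item A ring of the consumer clock of $v$ expands $v$, if $v\in I$ and some private neighbor precedes $v$ in the ordering.
\item A ring of the source clock of $v$ expands $a$, if $v$ is private to $a$ and $a$ precedes $v$.
\end{itemize}
A consumer with $j$ private neighbors is thus expanded at rate $j/(j+1)+j/2$. For $j=1$ this is a slide, performed at rate one in each direction. For $j\ge2$ the set grows. By (S), on a fixed finite forest the process converges exponentially fast to the uniform law on maximum sets.

\begin{lemma}\label{follow}
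EO can be realized so that, whenever $\Lambda^+$ contains no triangle, a round that is not noisy at $\Lambda$ changes $I\cap\Lambda$ exactly as the plateau process does.
\end{lemma}

\begin{proof}
By Lemma~\ref{rounds}, only a kick at a node $v$ within distance $2$ of $\Lambda$ matters. There is no other kick within distance $5$ of $v$, so nothing interferes with it.

The kick creates a set $S_v$ of nodes of fitness $-\frac12$. It consists of $v$ and its private neighbors if $v$ was a consumer, and of $v$ and its consumer neighbor otherwise. If $v$ is the first member of $S_v$ to be flipped, the kick is undone. Otherwise the subsequent flips complete the expansion.

The first member to be flipped is uniform in $S_v$, because ties are broken at random. So, as long as no other kick of the round has come within distance $5$, we may take it to be the first member in the ordering attached to the ring. This does not change the law of EO.
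\end{proof}

\subsection{Comparison with a finite tree}

An induced subtree $\Lambda$ of $G$, with color classes $(X,Y)$, is \emph{closed} if all neighbors in $G$ of nodes of $X$ lie in $\Lambda$.

\begin{lemma}\label{compare}
Let $\Lambda$ be closed.

(i) If an independent set $I$ of $G$ contains a node of $Y$ that lies in no maximum set of $\Lambda$, then $I$ can be enlarged by changes inside $\Lambda$.

(ii) Suppose that $\Lambda^+$ has no triangle. Let $I$ and $J$ be maximal independent sets of $G$ and of $\Lambda$, updated by the same rings. Then the relation $I\cap Y\subseteq J$ is preserved, and it implies $J\cap X\subseteq I$.
\end{lemma}

\begin{proof}
(i) Let $J$ be a maximum set of $\Lambda$. Let $I'$ equal $I$ outside $\Lambda$, $I\cup J$ on $X$, and $I\cap J$ on $Y$. Let $J'$ equal $I\cap J$ on $X$ and $I\cup J$ on $Y$. Both sets are independent, and $|I'|+|J'|=|I|+|J|$. By hypothesis $|J'|<|J|$.

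(ii) A node of $J\cap X$ has no neighbor in $I$, so it lies in $I$ by maximality. The relation could fail in two ways.

First, $J$ may lose a node $y\in Y$ by expanding it. If $y\in I$, its private neighbors in $J$ are also private in $I$, so the same ring expands $y$ in $I$. If $y\notin I$, those neighbors belong to $I$, and the ring does nothing to $I$.

Second, $I$ may gain a node $y\in Y\setminus J$ by expanding some $a$. The node $y$ has a neighbor in $J\cap X\subseteq I$, which must be $a$. The private neighbors of $a$ in $I$ are also private in $J$. So the same ring expands $a$ in $J$, and $J$ gains $y$.
\end{proof}

\section{Entropic traps and slow search}
\label{sec:slow}

We first show that the quench leaves many prescribed nodes as consumers.

\begin{lemma}\label{quench}
Given $n_0$ deficient nodes with disjoint closed neighborhoods, except with probability $Ke^{-cn_0}$ at least $cn_0$ of them are consumers without consumer neighbors throughout the quench.
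\end{lemma}

\begin{proof}
Each starts in this state independently with probability at least $2^{-C-1}$, and keeps it unless it or a neighbor is kicked. In one step a given node is kicked with probability at most $Km^{1-\tau}/N$. Fix a large $m_1$ and a small $\eta$. By Lemma~\ref{rounds}, except with probability $e^{-cN}$, the quench has at most $KN$ steps, and at most $\eta N$ of them come after $m$ first drops below $m_1$. The conditional probabilities of the relevant kicks therefore sum to at most $K(m_1^{1-\tau}+\eta)n_0$. The Chernoff bound finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{main}(a)}

With high probability, $G$ has at least $cN$ components that are paths $a-w-a'$. Call such a path \emph{excited} if $w$ is its only consumer. Each excited path contributes one unit to $\mathcal H-\mathcal H_0$.

At the start of a round, a path that is not excited has consumers $a$ and $a'$. With probability at least $cN^{-\tau}$, the round consists of flipping $w$, $a$ and $a'$, which excites the path. During the time window $[j,j+1]$, mark each path when it is first seen excited at the end of a round. Stop when $n_1=\lfloor cN^{2-\tau}\rfloor$ paths are marked. By (R1) and the Chernoff bound, this number is reached except with probability $e^{-cn_1}$.

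A marked path stays excited for two time units unless it receives a ring or an unclocked kick. When a path is marked, we may replace its clocks by fresh copies. So the events of receiving no ring are independent, each with probability $e^{-12}$. By (R1) and (R2), the number of unclocked kicks on marked paths is dominated by a binomial variable of mean $Kn_1N^{1-\tau}=o(n_1)$.

Hence, except with probability $e^{-cn_1}$, at least $cn_1$ paths are excited throughout $[j+1,j+2]$. Lemma~\ref{quench} and the same survival argument cover the quench and the interval $[0,2]$. A union bound over $\exp(c'N^{2-\tau})$ windows, with $c'$ small, completes the proof. \qed

\subsection{Clusters of frozen consumers}

Now assume $\tau\ge2$, $\phi_s>\phi_c$ and $\Gamma>1$. Every link of the network carries a status for each direction, whenever one is certified on the tree of nonbacktracking walks.

A deficient node is an \emph{anchor} if all its neighbors are unforced towards it. It is a \emph{bridge} if two neighbors are forced towards it and the others are unforced. Those two neighbors are anchors, the \emph{ends} of the bridge. The other $b-1$ neighbors are its side children. A \emph{cluster} is a connected component of the graph joining bridges to their ends. Seen from an anchor, the adjacent bridges are its bistable neighbors. On the tree, a cluster therefore grows with mean offspring $b\pi<1$.

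Fix a large even $L$. A \emph{core} is a connected set of $k$ bridges, together with their ends, that has a tree as its neighborhood of radius $2L+10$ and satisfies two conditions.
\begin{itemize}
\item For each side child, the levels $0,\dots,L$ of its subtree certify its status and its whole soft part.
\item For each remaining neighbor of an end, the levels $0,\dots,L$ of its subtree certify its status, the whole part of the cluster in that subtree, and the statuses of all neighbors of that part.
\end{itemize}
A cluster that contains a core has at most $Kk$ nodes. For a bridge $e$ of a core, let $\psi_e$ be the product of $\psi$ over its side children. For a cluster, let $Z$ be the sum over its cores $B$ of $\prod_{e\in B}\psi_e$.

We compute the mean of $\sum Z$ over the clusters. Each new bridge brings a choice of its far end in $b$ ways, two deficient nodes, $b-1$ side children, and $b-1$ additional outer neighbors of the ends. The subtrees involved are independent. As $L\to\infty$, the weight per bridge tends to
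\[
bp^2\,(1-x)^{b-1}\bigl[(1-x)\bar\psi\bigr]^{b-1}=\pi\bar\psi^{\,b-1}.
\]
The number of rooted shapes with $k$ bridges is at least $\frac1{k+1}\binom{b(k+1)}{k}$, whose growth rate is $b^b/(b-1)^{b-1}$. Since $\Gamma>1$, we can fix $L$ so that the total weight per node exceeds $2\Gamma_1^k$ for some $\Gamma_1>1$ and all large $k$.

Take $k=\lfloor\delta\ln N\rfloor$ with $\delta$ small. A ball of radius $Kk$ is then a tree with probability $1-o(1)$, independently of the surplus nodes. Changing one node type, or switching two links, changes $\sum Z$ by at most $e^{Kk}$. The bounded differences inequality for the pairing model gives, with high probability,
\begin{equation}\label{sumZ}
\sum_{\text{clusters}}Z\ \ge\ N\Gamma_1^k .
\end{equation}

\subsection{The lifetime of an excitation}

For a cluster that contains a core, let $\Lambda$ consist of the cluster and the subtrees of $G$ below the side children, cut after level $L$. We call these subtrees \emph{decorations}. They have bounded size and unforced roots. The tree $\Lambda$ is closed, with the bridges in $X$, and $|\Lambda|\le Kk$. For a bridge $e$, let $J_e$ be the maximal independent set of $\Lambda$ whose part in $Y$ consists of all nodes not adjacent to $e$.

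\begin{lemma}\label{life}
There are a bridge $e$ and a power of two $t\le e^{Kk}$ with the following property. If $q$ is the probability that the plateau process on $\Lambda$, started from $J_e$, contains a bridge throughout $[0,t]$, then $tq\ge k^{-K}Z-1$.
\end{lemma}

\begin{proof}
Let $\Omega$ consist of the following configurations. The bridges that are consumers form a nonempty connected set $B$. The anchors not adjacent to $B$ are consumers. Every decoration carries a maximum set, which omits the root if its bridge is in $B$.

The possible moves from $\Omega$ are slides that add or remove a terminal bridge of $B$, slides inside decorations, and the expansion of $e$ when $B=\{e\}$. The last move leaves $\Omega$, at rate $\kappa=5/3$. Put $\kappa=0$ at the other states.

Let $\mathcal L$ be the generator killed on leaving $\Omega$, and let $\sigma$ be the exit time. The matrix $\mathcal L$ is symmetric and $\mathcal L\mathbf 1=-\kappa$. This gives Kac's identity
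\[
\sum_{J\in\Omega}\kappa(J)\,\E_J\sigma=\langle\kappa,(-\mathcal L)^{-1}\mathbf 1\rangle=|\Omega| .
\]
Let $D$ be the number of ways of choosing maximum sets in all decorations. Then $|\Omega|\ge DZ$, while at most $KkD$ states have $\kappa\neq0$. So for some $e$ we have $\E\sigma\ge Z/(Kk)$, when the initial state is uniform among those with $B=\{e\}$.

From any state, a prescribed sequence of at most $Kk$ rings causes exit. So $\sigma$ has an exponential tail on the scale $e^{Kk}$. Summing over dyadic scales gives a power of two $t\le e^{K'k}$ with $t\Pr(\sigma>t)\ge(\E\sigma-2)/(Kk)$.

It remains to start from $J_e$. With probability $k^{-K}$, for a time $K\ln k$ there is no ring at the side children of $e$ or at the cluster nodes within distance $3$ of $e$. During this time the cluster does not move. The decorations evolve as independent bounded forests, with the roots deleted for those at $e$. At the end, the law of the state is at least half the uniform law on the states of $\Omega$ with $B=\{e\}$. The lemma follows.
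\end{proof}

Sum Lemma~\ref{life} over the clusters and use Eq.~(\ref{sumZ}). Clusters with $tq<1$ contribute at most $N$, so we discard them. Sort the rest into $O(k^2)$ classes according to $t$ and the dyadic size of $q$. Distinct clusters are disjoint, so the $(2L+10)$-neighborhood of one meets at most $Kk$ of the others.

For small $\delta$ we thus obtain $\gamma\in(0,1/20]$ and a family of $n_0$ \emph{traps} $(\Lambda,e)$ with disjoint neighborhoods, a common time $t$, and survival probability at least $q$, where
\begin{equation}\label{traps}
n_0\,q\,t\ge N^{1+4\gamma},\qquad 1/q\le t\le N^{1/10}.
\end{equation}
In particular $n_0\ge N^{9/10}$ and $t\to\infty$.

Call a trap \emph{excited} if one of its bridges is a consumer. Take the cluster together with the levels $0,\dots,L$ of the subtrees hanging at its anchors. This is a closed tree with the bridges in $Y$. In it both ends of every bridge are forced, so no maximum set contains a bridge. By Lemma~\ref{compare}(i), an independent set with $j$ excited traps has $\mathcal H\ge\mathcal H_0+j$.

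\subsection{Proof of Theorem~\ref{main}(b)}

We work up to time $\exp(N^\gamma)$. Every event discarded below has probability at most $\exp(-cN^{2\gamma})$, so a union bound applies. By (R1) we may assume that every round has at most $N^{2\gamma}$ steps and lasts less than $N^{-1/2}$. Then a round can be noisy at a trap only through an unclocked kick, or through two rings in $\Lambda^+$ less than $N^{-1/2}$ apart.

\emph{Readiness.} Call a trap \emph{ready} if no side child of its bridge $e$ is a consumer. For an integer $j\ge1$, run the plateau process on each decoration at $e$ from time $j-1$, starting with all its $Y$ nodes as consumers. With probability at least $c$, all their roots are sources throughout $[j,j+1]$, and $\Lambda^+$ has no two close rings in this period. These events are independent over the traps. By (R2), unclocked kicks affect only a negligible fraction of the traps. Lemmas~\ref{follow} and~\ref{compare}(ii) then show that at least $cn_0$ traps are ready at the end of every round after time $1$.

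\emph{Creation.} Suppose that a round starts with a ready trap in which $e$ is a source. If both ends of $e$ are consumers, the round may kick one end, kick the other, flip $e$, and then flip the boundedly many remaining free sources. This has probability at least $c/N^2$ and leaves $e$ a consumer. If only one end is a consumer, one kick is enough.

In the window $[jt/3,(j+1)t/3]$, with $j\ge1$, mark each trap when $e$ is first seen to be a consumer at the end of a round. The window contains at least $cNt$ rounds. By the Chernoff bound we can mark $n_1=\lfloor cn_0t/N\rfloor$ traps, and we stop there. By Eq.~(\ref{traps}), $qn_1\ge cN^{4\gamma}$.

\emph{Survival.} When a trap is marked, give its neighborhood fresh clocks and start the plateau process on $\Lambda$ from $J_e$. Since $e\in I$, we have $I\cap Y\subseteq J_e$. Independently for the marked traps, with probability at least
\[
q-Kk^2tN^{-1/2}\ge q/2,
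\]
this process keeps a bridge for time $t$ and $\Lambda^+$ has no two close rings. The number of unclocked kicks near marked traps is dominated by a binomial variable of mean $Kn_1kt/N=o(qn_1)$.

By Lemma~\ref{compare}(ii), at least $N^{3\gamma}$ traps are therefore excited at the end of every round in $[(j+1)t/3,(j+2)t/3]$. Lemma~\ref{quench}, applied to the bridges $e$, supplies $cn_0$ marked traps at time zero, and these cover $[0,t]$.

Thus $\mathcal H\ge\mathcal H_0+N^{3\gamma}$ at the end of every round. Within a round, $\mathcal H$ changes by at most $KN^{2\gamma}$. During the quench, removing consumers that have consumer neighbors only lowers $\mathcal H$, and it leaves the $cn_0$ traps of Lemma~\ref{quench} excited. By (R1), the time $\exp(N^\gamma)$ contains at least that many steps. \qed

\section{Polynomial search below the threshold}
\label{sec:fast}

Assume $\tau\ge2$, $\phi_s>\phi_c$ and $\Gamma<1$. By Proposition~\ref{values},
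\begin{equation}\label{sub}
(2b-1)\pi<1,
\end{equation}
so soft parts are finite. We bound the relaxation time of a finite tree, and then cut $G$ into such trees. Again $L$ is a large even constant.

\subsection{The relaxation time of a finite tree}

For a bistable node $z$, let $w_z$ be the product of $\psi$ over those side children whose soft part has at most $L$ nodes. If $z_1,\dots,z_j$ are its bistable successors, define
\begin{equation}\label{RM}
A_z=\prod_i(1+R_{z_i}),\qquad R_z=w_zA_z,\qquad M_z=\max\{2A_z,\ M(z_1,\dots,z_j)\}.
\end{equation}
Here, for any list of bistable nodes,
\begin{equation}\label{Mlist}
M(z_1,\dots,z_j)=\min_{\text{orderings}}\ \max_i\ M_{z_i}\prod_{h<i}(1+R_{z_h}),
\end{equation}
with value $1$ for the empty list. Since $M_z\ge1+R_z$, this is at most $\prod_iM_{z_i}$. For a rooted tree $T$, let $M(T)\ge1$ be the largest value of Eq.~(\ref{Mlist}) over the lists formed by the bistable children of one forced node, or of two forced siblings.

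\begin{lemma}\label{tree}
On a finite rooted tree $T$ of maximum degree at most $C$, the plateau process reaches a maximum set from any maximal independent set in mean time at most $K|T|^4M(T)$.
\end{lemma}

\begin{proof}
Fix a size $\ell<\alpha(T)$. Until its size grows, the process is a symmetric chain with killing on the maximal independent sets of size $\ell$. Extend a function $g$ on these sets by zero to the non-maximal ones. A consumer with $j\ge2$ private neighbors has $j$ slides, all to non-maximal sets, and is expanded at rate at least $j/2$. So the Dirichlet form is at least $\frac12\sum_{\text{slides}}(\nabla g)^2$. We will show that
\begin{equation}\label{poincare}
\sum_Ig(I)^2\le K|T|^2M(T)\sum_{\text{slides}}(\nabla g)^2 .
\end{equation}
There are at most $2^{|T|}$ states, so the mean time spent at size $\ell$ is then at most $K|T|^3M(T)$. Summing over $\ell$ gives the lemma.

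Given $I$ of size $\ell$, choose a deepest node $v$ for which $I\cap T_v$ is not as large as the state of the parent of $v$ allows. The subtrees of the children of $v$ are then optimal given the state of $v$. There are two cases.
\begin{itemize}
\item If $v\notin I$, then $v$ is forced and its parent is not a consumer. Once its children have become sources, the set is not maximal.
\item If $v\in I$, then $v$ has two forced children $u,u'$. Once their children have become sources, sliding $v$ to $u$ leaves $u'$ free.
\end{itemize}
In both cases the nodes to be turned into sources are roots of subtrees carrying maximum sets, so only the bistable ones can be consumers. Let $\mathcal B$ be the forest made of these bistable nodes, their bistable successors, and so on. The consumers in $\mathcal B$ form a set $B$ that is closed under taking ancestors. For each $z\in\mathcal B\setminus B$, the partner of $z$ is a consumer.

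We move only the nodes of $\mathcal B$, their partners, and the soft parts of size at most $L$ of their side children. Group the states according to $v$, the case (with $u,u'$), and the configuration of all other nodes. Delete from $\mathcal B$ any node adjacent to a fixed consumer, together with its descendants. This can only lower $R$ and $M$. Within a group, the number of states with a given $B$ is proportional to $\prod_{z\in B}w_z$.

Put unit mass on every state of the group and transport it as follows. Treat the nodes of $\mathcal B$ in depth-first order, descendants first, using the optimal orderings in Eq.~(\ref{Mlist}). To treat $z$, slide it to its partner if $z\in B$. Then spread the mass uniformly over the states of the small soft parts at $z$, along paths of bounded length given by (S). Finish with the slide from $v$ to $u$ in the second case.

Suppose that a set $Q$ of nodes has been treated. Summing $\prod w_z$ over the possible original sets $B\cap Q$ shows that the mass at any state is at most $\prod_y(1+R_y)$, where $y$ runs over the topmost nodes of $Q$. By Eqs.~(\ref{RM}) and~(\ref{Mlist}), this is at most $M(T)$.

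Thus each slide carries mass at most $KM(T)$. Each path has length at most $K|T|$ and ends where $g=0$. Each slide is used by at most $K|T|$ groups. The Cauchy--Schwarz inequality along the paths gives Eq.~(\ref{poincare}).
\end{proof}

\begin{lemma}\label{moment}
For large $L$ there is $s>1$ such that $\E[M_z^s\mid z\text{ bistable}]<\infty$ on the random $b$-ary tree.
\end{lemma}

\begin{proof}
We bound the moments for the forest of successors cut at depth $d$, uniformly in $d$, and use monotone convergence. As $L\to\infty$, $\E w$ decreases to $\bar\psi^{\,b-1}$. Since $\Gamma<1$, we can choose $L$ and $s>1$ such that
\[
\lambda=2^{(s-1)b}\,\pi\,\E w\le(b-1)^{b-1}/b^b .
\]
Let $y_d=\pi\E R^s$ at depth $d$. From $w^s\le w$ and $(1+R)^s\le2^{s-1}(1+R^s)$ we get $y_{d+1}\le\lambda(1+y_d)^b$. By induction $y_d\le1/(b-1)$. So $R$ and $A$ have finite $s$-th moments.

Now order the successors by decreasing $M$, and fix $a>1$. A term with $i\ge2$ in Eq.~(\ref{Mlist}) is at most $aA_z$ unless $M_{z_i}>a$, and in that case also $M_{z_1}>a$. By the independence of the successors, $\mu_d=\E M^s$ at depth $d$ satisfies
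\[
\mu_{d+1}\le(2a)^s\,\E A^s+\Bigl(b\pi+K\,\E\bigl[(1+R)^s;\,M>a\bigr]\Bigr)\mu_d .
\]
Since $b\pi<1$, the variable $M$ is almost surely finite. So the factor in front of $\mu_d$ is below one for large $a$.
\end{proof}

\subsection{Cutting the network at frozen sources}

Let $F$ be the set of deficient nodes $v$ such that the ball of radius $L+10$ around $v$ is a tree, and the ball of radius $L$ certifies that two neighbors are forced towards $v$. The ball of radius $L$ in $G$ is a closed tree with $v\in Y$, and $v$ lies in none of its maximum sets. By Lemma~\ref{compare}(i), no ground state meets $F$.

\begin{lemma}\label{pieces}
For large $L$, on the random $C$-regular tree, the size of the component $W$ of the root in $G-F$ has finite moments of all orders.
\end{lemma}

\begin{proof}
Consider a path of $h$ deficient nodes, each with $b-1$ side subtrees. Some node of the path has two forced neighbors if it has two forced side neighbors. The same is true if two nodes at even distance have one forced side neighbor each, and the nodes between them have none, because statuses alternate along the path. Call the path \emph{admissible} if neither situation occurs.

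Including the $b$ choices of direction, a node with no forced side neighbor has weight $\theta$, and a node with one has weight $\omega=(b-1)\pi$. The total weight of admissible paths of all lengths is
\[
\frac1{1-\theta}+\frac{\omega}{(1-\theta)^2}\sum_{j\ge0}\Bigl(\frac{\omega}{1-\theta^2}\Bigr)^j .
\]
This is finite by Eq.~(\ref{sub}), since $\theta^2=b\pi$. So for some $h$ the weight of admissible paths of $h$ nodes is below $1/2$.

A path of $h$ nodes that avoids $F$ is admissible, or else has a side status not certified within depth $L-h-1$. For large $L$ these two possibilities have total weight below $3/4$. They depend only on the path and its side subtrees, so they are independent for disjoint stretches of a longer path. Hence the weight of paths avoiding $F$ decays exponentially with their length.

Finally, $j$ nodes of $W$ and the root span a tree with at most $2j$ unbranched stretches. Summing over each stretch separately gives $\E|W|^j<\infty$.
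\end{proof}

For any rooting of $W$ we have $M(W)\le\sum_{v\in W}M_v^*$, where $M_v^*$ is the largest value of Eq.~(\ref{Mlist}) over the boundedly many lists at $v$, computed in the whole tree. To see this, note that a node of $F$ is unforced in every direction. Deleting $F$ therefore changes no status and only removes successors. The soft parts of side children consist of nodes with exactly one forced neighbor, so they avoid $F$ and the weights $w_z$ are unchanged.

The members of a list have disjoint subtrees, so $\E(M_v^*)^s<\infty$ by Lemma~\ref{moment}. Moving the root within $W$ and applying H\"older's inequality gives
\begin{equation}\label{holder}
\E\Bigl[|W|^6\sum_{v\in W}M^*_v\Bigr]=\E\bigl[|W|^7M^*_{\rm root}\bigr]<\infty .
\end{equation}

Now return to the network. Call a component $W$ of $G-F$ \emph{regular} if its neighborhood of radius $L+12$ is a tree. Exploring this neighborhood in the pairing model agrees with the exploration on the tree until a node is met twice. That happens with probability at most $K\E|W|^2/N$. Conditioning the pairing to be simple costs a constant factor. By Markov's inequality and Eq.~(\ref{holder}), with probability at least $1-\varepsilon$,
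\begin{equation}\label{good}
\sum_{W\text{ irregular}}|W|\le K_\varepsilon,\qquad
\sum_{W\text{ regular}}|W|^7M(W)\le K_\varepsilon N .
\end{equation}

\subsection{Proof of Theorem~\ref{main}(c)}

Fix a network satisfying Eq.~(\ref{good}) and any initial configuration. Let $I_t$ be the configuration at the end of the last round completed by time $t$, with $I_0$ the outcome of the quench.

Take $v\in F$. At time zero, and after each round that is noisy at its ball of radius $L$, start the plateau process on that ball with all $Y$ nodes as consumers. In bounded mean time it reaches a maximum set. From then until the next noisy round, $v$ is a source, by Lemmas~\ref{follow} and~\ref{compare}(ii). By (R1) and (R3), the interval $[0,N]$ contains a bounded mean number of noisy rounds. So the mean total time for which $v\in I_t$ is at most $K$.

Take a regular component $W$, and consider noise at the union of $W$ with the balls of its neighbors in $F$. After time zero or a noisy round, all these neighbors have become permanent sources within mean time $K|W|$. From then until the next noisy round, $I\cap W$ follows the plateau process on the tree $W$. By Lemma~\ref{tree} it becomes a maximum set within mean time $K|W|^4M(W)$, and remains one. There are on average at most $K|W|^2$ noisy rounds in $[0,N]$. So the mean total time for which $I_t\cap W$ is not a maximum set is at most $K|W|^6M(W)$.

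Any union of maximum sets of the components of $G-F$ is a ground state. Hence the Hamming distance $d_t$ from $I_t$ to the nearest ground state is at most $|I_t\cap F|$ plus the total size of the components on which $I_t$ is not maximum. By Eq.~(\ref{good}),
\[
\E\int_0^Nd_t\,dt\le K'_\varepsilon N .
\]

The quench and the time interval $[0,N]$ take at most $KN^2$ steps on average. So with probability at least $1/4$, within $4KN^2$ steps, EO visits a configuration at distance at most $2K'_\varepsilon$ from a ground state. In any step every node is flipped with probability at least $cN^{-\tau}$. The next steps therefore lead straight to that ground state with probability at least $(cN^{-\tau})^{2K'_\varepsilon}$. The initial configuration was arbitrary, so the attempt can be repeated until it succeeds. \qed

\section{Conclusion}
\label{sec:end}

The entropic cavity messages of the source location problem have a direct algorithmic meaning. In the RS phase, away from $\Gamma=1$, extremal optimization finds a ground state in polynomial time if $\tau\ge2$ and $\Gamma<1$, and needs at least stretched exponential time otherwise. Its failure does not require replica symmetry breaking. The traps responsible for it are trees, which by (S) can be left without raising the energy, so the barrier is purely entropic.

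These statements are asymptotic and do not contradict the simulations of Ref.~\cite{HRW}. For $\tau=1.8$ and $N=2000$, the quantity $N^{2-\tau}$ is below five. They do show that a running time of order $N^3$ at that value of $\tau$ cannot persist for large networks with surplus nodes.

Several cases remain open. We have not treated $\phi_s=0$, the borderline $\Gamma=1$, or $\phi_s\le\phi_c$ when $\tau\ge2$. We have bracketed the solutions of $\Gamma=1$ but have not shown that there is only one. The exponent in Theorem~\ref{main}(c) depends on $\varepsilon$, because the last few flips are estimated crudely.

\appendix
\section{Proof of Proposition~\ref{values}}

Let $\rho$ be the probability that the soft part of an unforced node is finite, so that $\rho=1-\pi+\pi\rho^{2b-1}$. Put $\pi^*=\pi\rho^{2b-2}$ and $\pi_0=1/(2b-1)$.

Single out one successor of a bistable node. If that successor is not bistable, and the other $2b-2$ soft parts are finite, the two products in Eq.~(\ref{psi}) are exchangeable. The conditional mean of $\psi$ is then $1/2$. Hence
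\begin{equation}\label{lower}
\bar\psi\ge1-\pi+\tfrac12\pi(1-\pi)\rho^{2b-2}=(1-\pi)(1+\pi^*/2).
\end{equation}
If $\pi<\pi_0$, then $\rho=1$ and this is the stated lower bound. Making the chosen successor bistable can only lower $\psi$, which gives $\bar\psi\le1-\pi/2$.

Now let $\pi_0\le\pi<1/b$. Since $1-\pi^*=(1-\pi)/\rho$, the function $h(y)=\ln y+(2b-2)\ln(1-y)$ has the same value at $\pi^*$ and $\pi$. We have $h'(y)=(1-y/\pi_0)/[y(1-y)]$, so on $(0,1/2]$ the function falls faster to the left of $\pi_0$ than to the right. Thus $\pi^*\ge2\pi_0-\pi$, and Eq.~(\ref{lower}) gives
\[
\Gamma\ge g(\pi)=\frac{b^b}{(b-1)^{b-1}}\,\pi\,\bigl[(1-\pi)(1+\pi_0-\pi/2)\bigr]^{b-1}.
\]
The function $g$ is log-concave, so it suffices to check the endpoints. We have $g(1/b)=(1+\pi_0-1/(2b))^{b-1}>1$, and
\[
g(\pi_0)=\frac{(1+u)^{b-1}}{2-1/b},\qquad u=\frac{3b-1}{(2b-1)^2}.
\]
For $b=2$ this equals $28/27$. For $b\ge3$, the inequality $\ln(1+u)\ge2u/(2+u)$ gives
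\[
(b-1)\ln(1+u)\ge\frac{6b^2-8b+2}{8b^2-5b+1}\ge\frac34-\frac3{5b}>\ln2-\frac1{2b}\ge\ln\Bigl(2-\frac1b\Bigr).
\]
So $g(\pi_0)>1$ in every case. \qed

\end{document}
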